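# How Much Entropy Do Mini-batches Need? Sharp Rates for Entropic BoMb-OT with Wasserstein-1 Ground Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Batch of Mini-batches Optimal Transport (BoMb-OT) interpolates between a metric that suffers from the curse of dimensionality and the averaged mini-batch loss, which does not. Nguyen et al. (2022) asked whether its sample complexity is $n^{-1/2}$ for a general regularization parameter $\lambda$. We show that it is, on compact sets and for fixed $\lambda>0$ and mini-batch size $m$, when all mini-batches are used. We then determine how far this extends. For the Wasserstein-1 ground cost on $[0,1]^N$, $N\ge3$, and mini-batches formed without replacement, we find the worst-case error up to constants, simultaneously in $n$, $m\le n$ and $\lambda$. In this setting no estimator improves the error by more than a logarithmic factor, and the rate $n^{-1/2}$ is attainable if and only if $\lambda\gtrsim 1/(m\log(1+\sqrt n/m))$.

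## 1. Introduction

Mini-batch optimal transport (m-OT) replaces a transport problem on $n$ samples by an average of problems on $m$ samples (Genevay et al., 2018; Fatras et al., 2020). It converges to its population value at the rate $n^{-1/2}$, but that value need not vanish when the two measures agree. Nguyen et al. (2022) restored the identity property by coupling the mini-batches optimally. Their loss, BoMb-OT, approximates a metric, and for the Wasserstein ground cost their error bound is of order $n^{-1/N}$ in dimension $N$.

An entropic penalty of strength $\lambda$ on the coupling of mini-batches connects the two losses. Nguyen et al. left the sample complexity of this interpolation open. The theory of entropic transport does not determine its dependence on $m$ and $\lambda$, because the mini-batches overlap and live in a space of dimension $mN$.

**Contribution:** We study the loss computed from all mini-batches, as in the sample complexity theorem of Nguyen et al.

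1. We prove an explicit dimension-free bound on compact sets. It answers their question for the Wasserstein, entropic Wasserstein and sliced Wasserstein ground costs.

2. For the ground cost $W_1$ on $[0,1]^N$, $N\ge3$, and mini-batches without replacement, we give matching upper and lower bounds on the worst-case error for every $(n,m,\lambda)$. There are four regimes. One occurs only for $m\gtrsim\sqrt n$ and has the rate $\lambda^{-(N-2)/(N+2)}n^{-N/(N+2)}$.

3. In the same setting, we extend the lower bound to all estimators, up to a logarithm, and identify the order of the smallest $\lambda$ that permits the parametric rate. When $m\ge(\log n)^N$, this much regularization already violates the identity property by the same order as m-OT does.

**Organization:** Section 2 recalls the losses and earlier bounds. Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

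**Notation:** For $\mathbf x=(x_1,\dots,x_m)$, let $P_{\mathbf x}=\frac1m\sum_i\delta_{x_i}$. We abbreviate $d(P_{\mathbf x},P_{\mathbf y})$ to $d(\mathbf x,\mathbf y)$ and put $\rho(\mathbf x,\mathbf x')=\frac1m\sum_i\|x_i-x_i'\|$. Entropy and mutual information are denoted by $H$ and $I$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $N$ and on any parameters shown as subscripts. Throughout, $n\ge2$, $1\le m\le n$ and $\lambda>0$.

## 2. Background on entropic transport of mini-batches

### 2.1 Entropic BoMb-OT

Let $\mathcal X\subset\mathbb R^N$ be compact, and let $d\ge0$ be a discrepancy between probability measures on $\mathcal X$. For probability measures $\alpha,\beta$ on $\mathcal X^m$, put
$$F(\alpha,\beta)=\min_{\gamma\in\Pi(\alpha,\beta)}\int d(\mathbf x,\mathbf y)\,\mathrm d\gamma+\lambda\,\mathrm{KL}(\gamma\,|\,\alpha\otimes\beta).$$
The penalty is $\lambda I(X;Y)$ for $(X,Y)\sim\gamma$.

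**Definition 2.1 (Entropic BoMb-OT).** The population loss is $\mathcal{ED}(\mu,\nu)=F(\mu^{\otimes m},\nu^{\otimes m})$. Given independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$, let $\hat\alpha$ be the law of $(x_{i_1},\dots,x_{i_m})$ for uniformly chosen distinct indices, and define $\hat\beta$ likewise. The empirical loss is $\widehat{\mathcal{ED}}=F(\hat\alpha,\hat\beta)$.

The limit $\lambda\to0$ is BoMb-OT. The limit $\lambda\to\infty$ is m-OT, whose population value we write as $U(\mu,\nu)$. Nguyen et al. form mini-batches without replacement in their definition of m-OT and in their experiments. Their sample complexity theorem uses replacement, which corresponds to the estimator $\mathcal{ED}(\mu_n,\nu_n)$, where $\mu_n,\nu_n$ are the empirical measures. We consider both.

**Definition 2.2 (Regular ground cost).** The cost $d$ is *$L$-regular* if
$$|d(\mathbf x,\mathbf y)-d(\mathbf x',\mathbf y')|\le L\rho(\mathbf x,\mathbf x')+L\rho(\mathbf y,\mathbf y').$$

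The three costs $W_p$, $SW_p$ and $W_p^\epsilon$ of Nguyen et al. are $m^{1-1/p}$-regular. Indeed, replacing $\mathbf x$ by $\mathbf x'$ changes each of them by at most $W_p(P_{\mathbf x},P_{\mathbf x'})\le m^{1-1/p}\rho(\mathbf x,\mathbf x')$. For $W_p^\epsilon$ this follows from gluing, Minkowski's inequality and data processing.

### 2.2 Known sample complexities

**Unregularized BoMb-OT:** Theorem 3.4 of Nguyen et al. gives the rate $m^{1-1/p}n^{-1/N}$ for $d=W_p$. It also states a parametric rate for $d=SW_p$, which we do not use. That statement cannot hold in full generality, since for $m=1$ the loss is a constant multiple of $W_1$.

**Entropic transport:** The case $m=1$ is ordinary entropic transport. Parametric rates at fixed $\lambda$ are due to Genevay et al. (2019) and Mena and Niles-Weed (2019) for smooth costs. Rigollet and Stromme (2022) proved a dimension-free $O(1/n)$ bound on the bias, with a constant exponential in $1/\lambda$. Stromme (2023) and Groppe and Hundrieser (2024) obtained bounds in terms of covering numbers.

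The closest work is that of Leung, Okada and Wong (2026). For $m=1$, Euclidean cost, $N\ge3$ and $\lambda\le1$, they find the minimax rate $\min\{n^{-1/N},\lambda^{1-N/2}n^{-1/2}\}$ up to logarithms. Their lower bound shows that the loss is approximately a cone near a uniform discrete measure, and then applies moment matching. Our minimax bound has the same two steps. The new ingredients here are a cone estimate that is uniform in $m$ and an upper bound that matches it.

## 3. Sample complexity of entropic BoMb-OT

### 3.1 A dimension-free bound

**Theorem 3.1 (Parametric rate).** *Let $\mathcal X$ be compact with diameter $\Delta$, and let $d$ be $L$-regular. For all $\mu,\nu$ on $\mathcal X$,*
$$\mathbb E\big|\widehat{\mathcal{ED}}-\mathcal{ED}(\mu,\nu)\big|\le\frac{L\Delta}{\sqrt{2n}}+\frac{2\lambda m^2}{n}\sinh^2\Big(\frac{L\Delta}{m\lambda}\Big).$$
*Moreover, $|\mathcal{ED}(\mu_n,\nu_n)-\widehat{\mathcal{ED}}|\le L\Delta(m-1)/n$ for every sample.*

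The proof is in Appendix A.1. For fixed $m$ and $\lambda$, both estimators therefore converge at the rate $n^{-1/2}$. For $d\in\{W_1,SW_1\}$ and fixed $\lambda$, the rate of $\widehat{\mathcal{ED}}$ is uniform over $m\le n$.

The proof deletes one sample and repairs the optimal coupling. The deleted sample appears in a fraction $m/n$ of the mini-batches, and the average cost of the repair is quadratic in this fraction. This resembles privacy amplification by subsampling (Balle et al., 2018).

### 3.2 The exact worst-case rate

For the rest of this section, $\mathcal X=[0,1]^N$, $N\ge3$ and $d=W_1$. For $h>0$, define
$$G(h)=\frac{\sqrt{nh^{-N}}}{m+h^{-N}},\qquad \Lambda(h)=\frac{h}{m\log(1+G(h))},\qquad r(h)=\frac{h^{1-N/2}}{\sqrt n}.$$
Let $h_*$ be the smallest $h\in[n^{-1/N},1]$ with $\Lambda(h)\ge\lambda$, and let $h_*=1$ if there is none. The proofs show that regularization suppresses sampling noise at distances below $h_*$ and can fail to do so above $h_*$. To make the rate explicit, put
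$$\lambda_0=\frac{n^{-1/N}}m,\qquad \lambda_1=\frac{(n/m^2)^{1/N}}m,\qquad \lambda_c=\frac1{m\log(1+\sqrt n/m)}.$$

**Theorem 3.2 (Exact rate).** *Let $d=W_1$ and $N\ge3$. With the supremum taken over probability measures on $[0,1]^N$,*
$$\sup_{\mu,\nu}\mathbb E\big|\widehat{\mathcal{ED}}-\mathcal{ED}(\mu,\nu)\big|\asymp r(h_*).$$
*If $m\le\sqrt n$, the same holds for the estimator $\mathcal{ED}(\mu_n,\nu_n)$. With $\ell=\log(2+\min\{\lambda/\lambda_0,\lambda_1/\lambda\})$,*
$$r(h_*)\asymp\begin{cases}
n^{-1/N},&\lambda\le\lambda_0,\\[2pt]
(m\lambda\ell)^{1-N/2}\,n^{-1/2},&\lambda_0\le\lambda\le\min\{\lambda_1,\lambda_c\},\\[2pt]
\lambda^{-\frac{N-2}{N+2}}\,n^{-\frac N{N+2}},&\lambda_1\le\lambda\le\lambda_c,\\[2pt]
n^{-1/2},&\lambda\ge\lambda_c.
\end{cases}$$

The proof is in Appendix A.2. The upper bound holds for every 1-regular cost. When $h_*$ is small, the lower bound is attained by taking $\mu=\nu$ uniform on a grid with spacing of order $h_*$.

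In the second regime the rate is, up to logarithms, that of ordinary entropic transport with parameter $m\lambda$. In the third regime the benefit of larger mini-batches has saturated, and the rate does not depend on $m$. This regime is empty unless $m\ge\sqrt n/2$.

### 3.3 Lower bounds for all estimators

**Theorem 3.3 (Minimax lower bound).** *Let $d=W_1$ and $N\ge3$. Every estimator $T$ based on the two samples satisfies*
$$\sup_{\mu,\nu}\mathbb E\big|T-\mathcal{ED}(\mu,\nu)\big|\gtrsim\frac{r(h_*)}{\log^{1-1/N}(e/h_*)},$$
*where the supremum is over probability measures on $[0,1]^N$.*

The proof is in Appendix A.3. The logarithmic loss is bounded when $h_*$ is of constant order, so it does not affect the threshold for the parametric rate.

**Corollary 3.4 (Critical regularization).** *In the same setting, let $m\le n$ and $\lambda$ depend on $n$. The following are equivalent:*

*(i) The worst-case error of $\widehat{\mathcal{ED}}$ is $O(n^{-1/2})$.*

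*(ii) Some estimator of $\mathcal{ED}$ has worst-case error $O(n^{-1/2})$.*

*(iii) $\liminf_n\lambda/\lambda_c>0$.*

Our last result measures what this much regularization does to the identity property.

**Corollary 3.5 (Loss of the identity property).** *Let $d=W_1$, $N\ge3$, and let $\mu$ be uniform on $[0,1]^N$. If $m\ge(\log n)^N$ and $\lambda\ge\kappa\lambda_c$ for some $\kappa>0$, then*
$$c_\kappa m^{-1/N}\le\mathcal{ED}(\mu,\mu)\le U(\mu,\mu)\le Cm^{-1/N}.$$

Both corollaries are proved in Appendix A.4.

## 4. Conclusion

On compact sets, entropic BoMb-OT has the parametric rate for fixed $m$ and $\lambda$. For the ground cost $W_1$ in dimension at least three, we have determined its worst-case error without replacement and the amount of regularization that any estimator needs to reach that rate. We have not determined the sharp dependence on $m$ for other ground costs or the effect of using only some mini-batches. The logarithmic gap in Theorem 3.3 also remains.

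# Supplement

## A. Proofs

We use entropic duality for bounded costs (Di Marino and Gerolin, 2020; see also Groppe and Hundrieser, 2024, Theorem 2.1):
$$F(\alpha,\beta)=\max_{f,g}\int f\,\mathrm d\alpha+\int g\,\mathrm d\beta-\lambda\int\big(e^{(f\oplus g-d)/\lambda}-1\big)\,\mathrm d(\alpha\otimes\beta).\tag{1}$$
The maximum is over bounded measurable functions. For a maximizing pair, $e^{(f\oplus g-d)/\lambda}\,\alpha\otimes\beta$ is the optimal coupling, and $F(\alpha,\beta)=\int f\,\mathrm d\alpha+\int g\,\mathrm d\beta$.

### A.1 Proof of Theorem 3.1

The first lemma is standard. Part (i) is the shadow argument of Eckstein and Nutz (2022).

**Lemma A.1.** *Let $d$ be $L$-regular.*

*(i) For any coupling $(X,X')$ of $\alpha$ and $\alpha'$, we have $|F(\alpha,\beta)-F(\alpha',\beta)|\le L\,\mathbb E\rho(X,X')$.*

*(ii) If $\alpha'$ is a random probability measure with mean $\alpha$, then $\mathbb EF(\alpha',\beta)\ge F(\alpha,\beta)$.*

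*Both statements also hold in the second argument.*

*Proof.* For (i), form a Markov chain $X'\to X\to Y$ in which $(X,Y)$ is optimal. Then $I(X';Y)\le I(X;Y)$, and the expected cost increases by at most $L\,\mathbb E\rho(X,X')$. Exchange $\alpha$ and $\alpha'$ for the other inequality. For (ii), insert the maximizers for $(\alpha,\beta)$ into (1) for $(\alpha',\beta)$ and take expectations. ∎

Define the worst one-sample bias
$$b=\sup\big[\mathbb EF(\hat\alpha,\beta)-F(\mu^{\otimes m},\beta)\big],$$
where the supremum is over $\mu$, $\beta$ and $L$-regular costs. Since $\mathbb E\hat\alpha=\mu^{\otimes m}$, replacing one marginal at a time shows that the bias of $\widehat{\mathcal{ED}}$ lies in $[0,2b]$.

By Lemma A.1(i), changing one of the $2n$ samples changes $\widehat{\mathcal{ED}}$ by at most $L\Delta/n$. The Efron–Stein inequality bounds its variance by $L^2\Delta^2/(2n)$. Hence
$$\mathbb E\big|\widehat{\mathcal{ED}}-\mathcal{ED}(\mu,\nu)\big|\le\frac{L\Delta}{\sqrt{2n}}+2b.\tag{2}$$

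We bound $b$ through a more general sampling scheme, which Theorem 3.2 also needs. Take points $z_i\in\mathcal X$ whose indices are divided into finite *pools* $S_1,\dots,S_K$. Take a random word $\omega\in\{1,\dots,K\}^m$ in which the letter $q$ occurs $m_q\le|S_q|$ times. Given $\omega$, choose $\mathbf i=(i_1,\dots,i_m)$ uniformly among tuples of distinct indices with $i_a\in S_{\omega_a}$. Let $\alpha$ be the law of $z_{\mathbf i}=(z_{i_1},\dots,z_{i_m})$.

**Lemma A.2 (Deleting one point).** *Suppose that $|S_q|=R+1$, that $m_q\le R$ almost surely, and that the points of pool $q$ have diameter at most $\delta$. Let $\alpha_j$ be the law obtained after deleting $j\in S_q$, with the law of $\omega$ unchanged. Then, for every $\beta$,*
$$\frac1{R+1}\sum_{j\in S_q}F(\alpha_j,\beta)\le F(\alpha,\beta)+\lambda\sinh^2\Big(\frac{L\delta}{m\lambda}\Big)\frac{\mathbb Em_q^2}{(R+1)^2}.$$

*Proof.* Let $\sigma$ and $\sigma_j$ be the laws of $\mathbf i$ before and after the deletion. By symmetry, $\sigma$ is the average of the $\sigma_j$. Let $f,g$ be maximizers for $(\alpha,\beta)$. For $\mathbf i$ in the support of $\sigma$, put
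$$\pi_{\mathbf i}=e^{(f(z_{\mathbf i})+g-d(z_{\mathbf i},\cdot))/\lambda}\,\beta.$$
These are probability measures, and $\sum_{\mathbf i}\sigma(\mathbf i)\pi_{\mathbf i}=\beta$.

For $\mathbf i$ in the support of $\sigma_j$, let $\mathbf i^{a\to j}$ be $\mathbf i$ with its $a$-th entry replaced by $j$. Define the probability measure
$$\pi^j_{\mathbf i}=\Big(1-\frac{m_q}{R+1}\Big)\pi_{\mathbf i}+\frac1{R+1}\sum_{a:\,\omega_a=q}\pi_{\mathbf i^{a\to j}}.$$
We claim that $\sum_{\mathbf i}\sigma_j(\mathbf i)\pi^j_{\mathbf i}=\beta$. Fix a word. All tuples with this word have the same $\sigma$-mass $s$, and those avoiding $j$ have $\sigma_j$-mass $s(R+1)/(R+1-m_q)$. A tuple avoiding $j$ therefore receives weight $s$ from the first term. A tuple containing $j$ equals $\mathbf i^{a\to j}$ for exactly $R+1-m_q$ pairs $(\mathbf i,a)$, so it receives weight $s$ from the second term. This proves the claim.

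Thus, if $\mathbf i\sim\sigma_j$ and $Y\sim\pi^j_{\mathbf i}$ given $\mathbf i$, then $(z_{\mathbf i},Y)$ couples $\alpha_j$ and $\beta$. Using $I(z_{\mathbf i};Y)\le I(\mathbf i;Y)$ and the formula for $\pi_{\mathbf i}$, we obtain
$$F(\alpha_j,\beta)\le\int f\,\mathrm d\alpha_j+\int g\,\mathrm d\beta+\lambda\sum_{\mathbf i}\sigma_j(\mathbf i)\,\mathrm{KL}(\pi^j_{\mathbf i}\,|\,\pi_{\mathbf i}).\tag{3}$$

Put $t=L\delta/(m\lambda)$. The density of $\pi_{\mathbf i^{a\to j}}$ with respect to $\pi_{\mathbf i}$ has mean one. By regularity, it takes values in $[\kappa e^{-t},\kappa e^t]$ for some $\kappa>0$. Its variance is therefore at most
$$(\kappa e^t-1)(1-\kappa e^{-t})=2\kappa\cosh t-\kappa^2-1\le\sinh^2t.$$
The inequality $\mathrm{KL}\le\chi^2$ and the triangle inequality in $L^2(\pi_{\mathbf i})$ give
$$\mathrm{KL}(\pi^j_{\mathbf i}\,|\,\pi_{\mathbf i})\le\frac{m_q^2}{(R+1)^2}\sinh^2t.$$
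Finally, average (3) over $j$. Its first two terms average to $F(\alpha,\beta)$. ∎

Now partition $\mathcal X$ into Borel cells $Q_1,\dots,Q_K$ of diameter at most $\delta$. The *label* of a sample is the cell containing it. Given the labels, let $\tilde\alpha$ be the law of the mini-batch obtained by choosing $m$ distinct indices uniformly and replacing each chosen sample by an independent draw from $\mu$ conditioned on its cell.

**Lemma A.3 (Bias within cells).** *For every $\beta$,*
$$\mathbb EF(\hat\alpha,\beta)\le\mathbb EF(\tilde\alpha,\beta)+\lambda\,\frac{m(m+K-1)}n\sinh^2\Big(\frac{L\delta}{m\lambda}\Big).$$

*Proof.* Condition on the labels. Let $n_q$ be the number of samples in $Q_q$, and discard the cells with $n_q=0$. The law $\hat\alpha$ is an instance of the scheme above: pool $q$ consists of $n_q$ independent points from $\mu(\cdot\,|\,Q_q)$, and $\omega$ lists the labels of $m$ uniformly chosen distinct indices.

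Keep this law of $\omega$ fixed and enlarge the pools. For $R_q\ge n_q$, let $\Phi(R_1,\dots,R_K)$ be the expectation of $F(\alpha,\beta)$ when pool $q$ has $R_q$ independent points from $\mu(\cdot\,|\,Q_q)$. Put $t=L\delta/(m\lambda)$. By Lemma A.2, increasing $R_q$ by one decreases $\Phi$ by at most $\lambda\sinh^2(t)\,\mathbb Em_q^2/(R_q+1)^2$.

As all $R_q\to\infty$, the empirical measures of the pools converge almost surely, and the total variation distance between sampling with and without replacement tends to zero. Hence $\alpha\to\tilde\alpha$ weakly, almost surely. The function $F$ is bounded, and it is weakly continuous by Lemma A.1(i) and compactness. So $\Phi\to F(\tilde\alpha,\beta)$.

Since $\sum_{R\ge n_q}(R+1)^{-2}\le1/n_q$, the total decrease is at most $\lambda\sinh^2(t)\sum_q\mathbb Em_q^2/n_q$. The variables $m_q$ are hypergeometric, so
$$\sum_q\frac{\mathbb Em_q^2}{n_q}=\sum_q\Big(\frac mn+\frac{m(m-1)(n_q-1)}{n(n-1)}\Big)\le\frac{m(K+m-1)}n.\qquad∎$$

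For $K=1$ we have $\tilde\alpha=\mu^{\otimes m}$. Lemma A.3 and (2) then give the first claim of Theorem 3.1.

For the second claim, couple sampling with and without replacement one index at a time. Draw a uniform index and use it in both tuples, unless it already occurs in the tuple without replacement. In that case, redraw for that tuple among its unused indices. The $a$-th entries differ with probability $(a-1)/n$, so $\mathbb E\rho\le\Delta(m-1)/(2n)$. Apply Lemma A.1(i) to both marginals. ∎

### A.2 Proof of Theorem 3.2

**The critical scale:** We first show that $\Lambda$ is increasing up to constants.

**Lemma A.4.** *For $n^{-1/N}\le h\le h'$,*
$$\log\Big(1+\frac{\sqrt{nh^{-N}}}{m+h'^{-N}}\Big)\le4N\sqrt{h'/h}\,\log(1+G(h)).$$
*In particular, $\Lambda(h')\ge\frac1{4N}\sqrt{h'/h}\,\Lambda(h)$.*

*Proof.* If $h^{-N}\le m$, the fraction on the left is at most $2G(h)$, which suffices. Otherwise $G(h)\ge1/2$, so $\log(1+G(h))\ge1/3$, and the fraction is at most $(h'/h)^NG(h)$. The left side is then at most $(1+3N\log(h'/h))\log(1+G(h))$, and we use $\log x\le\sqrt x$. The last claim follows because the fraction is at least $G(h')$. ∎

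By the definition of $h_*$ and continuity,
$$\Lambda(h_*)\le\lambda\ \text{ if }h_*>n^{-1/N},\qquad \Lambda(h_*)\ge\lambda\ \text{ if }h_*<1\text{ or }\lambda\le\Lambda(1).\tag{4}$$
Also, $\lambda_c\le\Lambda(1)\le2\lambda_c$. If $h_*<1$, Lemma A.4 gives $\lambda\le4N\sqrt{h_*}\,\Lambda(1)$. Consequently,
$$h_*\ge\min\big\{1,\ (\lambda/(8N\lambda_c))^2\big\}.\tag{5}$$

We now verify the four regimes. The first holds because $\Lambda(n^{-1/N})\ge\lambda_0$, and the fourth follows from (5). In the other two, $\lambda\le\Lambda(1)$. By (4) and Lemma A.4, any $h\ge n^{-1/N}$ with $\Lambda(h)\asymp\lambda$ then satisfies $h\asymp h_*$, so it suffices to find such an $h$.

In the second regime, take $h=m\lambda\ell$. We have $G(m\lambda)\asymp\min\{\lambda/\lambda_0,\lambda_1/\lambda\}^{N/2}$, and $G(h)/G(m\lambda)\in[\ell^{-N/2},\ell^{N/2}]$. Thus $\log(1+G(h))\asymp\ell$ and $\Lambda(h)\asymp\lambda$.

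In the third regime, take $h=(\lambda^2n)^{1/(N+2)}$. The condition $\lambda\ge\lambda_1$ gives $h^{-N}\le m^2/n\le m$. Thus $\log(1+G(h))\asymp\sqrt{nh^{-N}}/m$ and $\Lambda(h)\asymp h^{1+N/2}/\sqrt n=\lambda$.

**Upper bound:** Let $d$ be 1-regular. Partition the cube into the $K=h^{-N}$ dyadic cells of side $h=2^{-l_0}$. Note that $r(h)=h\sqrt{K/n}$.

Draw an independent sample $x_1',\dots,x_n'$ from $\mu$. We match it to the original sample by the usual multiscale procedure (Dudley, 1969): form as many pairs as possible within cells of level $l_0$, then within cells of level $l_0-1$, and so on. The resulting permutation $\tau$ can be chosen to depend only on the labels of the two samples.

After level $l$, the number of unmatched $x_i$ is $\frac12\sum_Q|n_Q-n_Q'|$, where $n_Q,n'_Q$ are the sample counts in the cells of that level. Its expectation is at most $\sqrt{n2^{lN}}$. Charge each pair formed at a level coarser than $l_0$ the diameter of its cell. The expected total charge, divided by $n$, is at most
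$$\frac1n\sum_{l=1}^{l_0}\sqrt N\,2^{1-l}\sqrt{n2^{lN}}\le Cr(h),\tag{6}$$
where we used $N\ge3$.

Let $\mathbf i$ be an independent uniform tuple of distinct indices. Then $\tau(\mathbf i)$ is uniform and independent of both samples. So $x'_{\tau(\mathbf i)}$ has law $\mu^{\otimes m}$ conditionally on the original sample. Coupling it with $x_{\mathbf i}$ in Lemma A.1(i) gives $b\le\sqrt Nh+Cr(h)$. With $h\asymp n^{-1/N}$, this yields
$$b\le Cn^{-1/N}.\tag{7}$$

For a second bound, put $\tilde x_i=x'_{\tau(i)}$ if the pair was formed at level $l_0$. Otherwise let $\tilde x_i$ be a fresh draw from $\mu$ conditioned on the cell of $x_i$. Given both sets of labels, the $\tilde x_i$ are independent, and each has the law of $\mu$ conditioned on the cell of $x_i$. Therefore, given the original labels, $(\tilde x_{\mathbf i},x'_{\tau(\mathbf i)})$ couples $\tilde\alpha$ and $\mu^{\otimes m}$. By (6) and Lemmas A.1(i) and A.3,
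$$b\le Cr(h)+\lambda\frac{m(m+K)}n\sinh^2t,\qquad t=\frac{\sqrt Nh}{m\lambda}.$$
If $\lambda\ge2\sqrt N\Lambda(h)$, then $e^{2t}-1\le G(h)$. In that case $\sinh^2t\le\frac t2\sinh2t\le\frac t2G(h)$, so the last term is at most $\frac{\sqrt N}2r(h)$. We have shown that
$$\lambda\ge2\sqrt N\Lambda(h)\quad\Longrightarrow\quad b\le Cr(h).\tag{8}$$

Let $C_0=128N^3$. If $h_*\le C_0n^{-1/N}$, then (7) gives $b\lesssim r(h_*)$. Otherwise choose a dyadic $h\in[h_*/C_0,2h_*/C_0)$. By (4) and Lemma A.4,
$$\Lambda(h)\le4N\sqrt{2/C_0}\,\lambda=\frac{\lambda}{2\sqrt N},$$
and (8) gives $b\lesssim r(h_*)$. Since $r(h_*)\ge n^{-1/2}$, the upper bound follows from (2).

**A cone estimate:** From now on, $d=W_1$. Let $h\le1/2$ be dyadic, let $\Gamma$ be the set of the $K=h^{-N}$ cell centers, and let $u$ be uniform on $\Gamma$. List $\Gamma=\{z_1,\dots,z_K\}$ along a path in the grid, so that $\|z_{j+1}-z_j\|=h$. For a law $\alpha$ on $\Gamma^m$, write
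$$\bar\alpha=\mathbb E_{X\sim\alpha}P_X,\qquad \mathcal E(\alpha)=F(\alpha,u^{\otimes m})-F(u^{\otimes m},u^{\otimes m}).$$

**Lemma A.5.** *Let $0<\eta<1$ and $t=h/(m\lambda)$. If $t\ge\min\{1,\sqrt{K/m}\}$, then every law $\alpha$ on $\Gamma^m$ satisfies*
$$\mathcal E(\alpha)\ge(1-\eta)W_1(\bar\alpha,u)-C_\eta\lambda\min\{m,K\}\,e^{-\eta t/2}.$$

*Proof.* For $v\in\mathbb R^\Gamma$ with zero sum, let $\|v\|_*=\sup\sum_z\varphi(z)v_z$ over 1-Lipschitz functions $\varphi$. The choice $\varphi=\frac h2\operatorname{sign}v$ gives
$$\|v\|_*\ge\frac h2\sum_z|v_z|.\tag{9}$$

Let $(X,Y)$ couple $\alpha$ and $u^{\otimes m}$, and let $A,B\in\mathbb Z^\Gamma$ be the count vectors of $X,Y$. Then $d(X,Y)=\|A-B\|_*/m$, and $\mathbb Ed(X,Y)\ge W_1(\bar\alpha,u)$ by convexity. Data processing and the Gibbs variational inequality give
$$I(X;Y)\ge H(B)-H(B\,|\,A)\ge H(B)-\frac\eta\lambda\mathbb Ed(X,Y)-\log Z.$$
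Here $Z=\max_a\sum_{a'}e^{-\eta\|a-a'\|_*/(m\lambda)}$, where $a,a'$ range over count vectors of total $m$. Hence
$$F(\alpha,u^{\otimes m})\ge(1-\eta)W_1(\bar\alpha,u)+\lambda H(B)-\lambda\log Z.\tag{10}$$
The law of $B$ is multinomial and does not depend on $\alpha$.

We bound $Z$ in two ways. First, $a-a'$ is determined by $K-1$ of its coordinates, and (9) applies. Second, an optimal matching obtains $a'$ from $a$ by displacing the $m$ points by $hk_1,\dots,hk_m$, with $k_i\in\mathbb Z^N$ and $h\sum_i\|k_i\|=\|a-a'\|_*$. These displacements determine $a'$. Therefore
$$Z\le\min\Big\{\coth(\eta t/4)^{K-1},\ \Big(\sum_{k\in\mathbb Z^N}e^{-\eta t\|k\|}\Big)^m\Big\}.\tag{11}$$

*Case $t\ge1$.* By (11), $\log Z\le C_\eta\min\{m,K\}e^{-\eta t/2}$. Taking two independent random orderings of the same count vector gives $F(u^{\otimes m},u^{\otimes m})\le\lambda H(B)$. Subtracting this from (10) proves the claim.

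*Case $\sqrt{K/m}\le t<1$.* Now $K<m$, and (11) gives $\log Z\le(K-1)\log(1/t)+C_\eta K$. It suffices to show that
$$F(u^{\otimes m},u^{\otimes m})\le\lambda\big[H(B)-(K-1)\log(1/t)+CK\big].\tag{12}$$

We add noise to the counts along the path. Let $s=\lfloor1/t\rfloor$, and let $\xi_1,\dots,\xi_{K-1}$ be uniform on $\{-s,\dots,s\}$, independent of each other and of $Y$. With $e_z$ the coordinate vectors, put
$$V=B+\sum_{j<K}\xi_j(e_{z_j}-e_{z_{j+1}}).$$
Let $Y'$ be a conditionally independent copy of $Y$ given $V$. Since $\|V-B\|_*\le Khs$, we have $\mathbb Ed(Y,Y')\le2Khs/m\le2\lambda K$. The vector $V-B$ determines the $\xi_j$, and $2s+1\ge1/t$, so
$$I(Y;Y')\le I(Y;V)\le H(V)-(K-1)\log(1/t).$$

It remains to check that $H(V)\le H(B)+CK$. Each coordinate of $V$ has variance at most $m/K+2s^2\le3m/K$. An integer-valued variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$, as one sees by adding uniform noise and comparing with a Gaussian. Since $K-1$ coordinates determine $V$,
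$$H(V)\le\tfrac{K-1}2\log(m/K)+CK.$$

On the other hand, $B$ is distributed as $K$ independent Poisson variables of mean $m/K\ge1$, conditioned to have sum $m$. By Stirling's bounds, each of them has atoms of mass at most $\sqrt{K/m}$, and the conditioning event has probability at least $1/(e\sqrt m)$. Every atom of $B$ thus has mass at most $e\sqrt K(K/m)^{(K-1)/2}$. Hence
$$H(B)\ge\tfrac{K-1}2\log(m/K)-CK,$$
which proves (12). ∎

We will use the estimate in the following form.

**Lemma A.6.** *For each $\eta\in(0,1)$ there is $M_\eta\ge1$ with the following property. If $w\ge1$ and $h$ is dyadic with $M_\eta w^{1/N}h_*\le h\le1/2$, then $Kw\le n$, and every law $\alpha$ on $\Gamma^m$ satisfies*
$$\mathcal E(\alpha)\ge(1-\eta)W_1(\bar\alpha,u)-\eta\,r(h)/\sqrt w.$$

*Proof.* We have $Kw\le h_*^{-N}\le n$. Put $\tilde G=\sqrt{nKw}/(m+K)$ and $M=\sqrt{M_\eta}/(4N)$. By (4) and the first inequality of Lemma A.4,
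$$t=\frac h{m\lambda}\ge\frac h{h_*}\log(1+G(h_*))\ge M\log(1+\tilde G).$$
Since $m,K\le n$, we have $\tilde G\ge\frac12\min\{1,\sqrt{K/m}\}$. Lemma A.5 therefore applies once $M\ge3$. If also $M\ge2/\eta$, then $e^{-\eta t/2}\le1/(1+\tilde G)$, and
$$\lambda\min\{m,K\}e^{-\eta t/2}\le\frac{2hK}{t(m+K)(1+\tilde G)}=\frac{2\tilde G}{t(1+\tilde G)}\cdot\frac{r(h)}{\sqrt w}\le\frac2M\cdot\frac{r(h)}{\sqrt w}.$$
The last step uses $\log(1+x)\ge x/(1+x)$. Choose $M_\eta$ so large that, in addition, $2C_\eta/M\le\eta$. ∎

**Lower bound:** Take $\nu=\delta_0$ and $\mu=(1-q)\delta_0+q\delta_{(1,0,\dots,0)}$. Then $\mathcal{ED}(\mu,\nu)=q$. The two-point bound for estimating a Bernoulli parameter shows that every estimator $T$ satisfies
$$\sup_{\mu,\nu}\mathbb E|T-\mathcal{ED}(\mu,\nu)|\ge cn^{-1/2}.\tag{13}$$

Fix $\eta=1/10$. If $h_*>1/(4M_\eta)$, then (13) is the desired bound. Otherwise choose a dyadic $h\in[M_\eta h_*,2M_\eta h_*)$ and let $\mu=\nu=u$. Then $2\le K\le n$.

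The number of samples at a given grid point has variance $v\ge n/(2K)\ge1/2$ and fourth central moment at most $3v^2+v\le5v^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{v/5}$. So (9) gives $\mathbb EW_1(\mu_n,u)\ge r(h)/7$.

Under $\hat\alpha$, the mean of $P_X$ is $\mu_n$. Applying Lemma A.1(ii) in the second argument and then Lemma A.6 with $w=1$, we obtain
$$\mathbb E\widehat{\mathcal{ED}}-\mathcal{ED}(u,u)\ge\mathbb E\,\mathcal E(\hat\alpha)\ge\Big(\frac9{70}-\frac1{10}\Big)r(h)\gtrsim r(h_*).$$

**Sampling with replacement:** If $m\le\sqrt n$, the two estimators differ by at most $\sqrt{N/n}$, by Theorem 3.1. The upper bound transfers directly. By (13), the worst-case error of $\mathcal{ED}(\mu_n,\nu_n)$ is at least $\max\{cr(h_*)-\sqrt{N/n},\,cn^{-1/2}\}\gtrsim r(h_*)$. ∎

### A.3 Proof of Theorem 3.3

We use moment matching for the absolute value (Lepski et al., 1999; Cai and Low, 2011). Related constructions for transport appear in Niles-Weed and Rigollet (2022) and Leung et al. (2026). We need priors with small second moments, and we construct them explicitly.

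**Lemma A.7.** *For each integer $w\ge2$ there are probability measures $\kappa_0,\kappa_1$ on $[-1,1]$ with the same moments up to order $w$, such that*
$$\int\theta^2\,\mathrm d\kappa_i\le\frac C{w^2},\qquad\int|\theta|\,\mathrm d\kappa_1-\int|\theta|\,\mathrm d\kappa_0\ge\frac cw.$$

*Proof.* Let $J$ be the Jackson kernel, that is, the probability density on $[-\pi,\pi]$ proportional to $(\sin(w\phi/2)/\sin(\phi/2))^4$. It is a multiple of a squared Fejér kernel, so it has degree $2w-2$ and nonnegative Fourier coefficients. The normalizing integral is of order $w^3$. This gives $J(0)\ge cw$ and $\int\phi^2J\le C/w^2$.

Write $J(\phi)\cos(4w\phi)=\sum_ka_k\cos k\phi$. Then $a_k\ge0$, and only frequencies $2w<k<6w$ occur. Let $\kappa_0$ and $\kappa_1$ be the laws of $\sin\phi$ under the probability densities $(1+\cos4w\phi)J$ and $(1-\cos4w\phi)J$, respectively. Orthogonality gives the equality of moments. The second-moment bound follows from the one for $J$.

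The integral $\int_{-\pi}^\pi|\sin\phi|\cos k\phi\,\mathrm d\phi$ equals $-4/(k^2-1)$ for even $k$ and vanishes for odd $k$. The difference of the absolute moments is therefore
$$8\sum_{k\text{ even}}\frac{a_k}{k^2-1}\ge\frac8{36w^2}\cdot\frac{J(0)+J(\pi)}2\ge\frac cw.\qquad∎$$

Let $w=\lceil N\log_2(1/h_*)\rceil+2$. Let $\eta$ and $h_0\le1/2$ be small constants, to be fixed below. If $2M_\eta w^{1/N}h_*>h_0$, then $h_*$ is bounded below by a constant, and (13) proves the theorem. Otherwise choose a dyadic
$$h\in[M_\eta w^{1/N}h_*,\ 2M_\eta w^{1/N}h_*).$$
Then $h\le h_0$, $Kw\le n$ and $K\le2^w$.

**The hypotheses:** Put $a=\frac15\sqrt{Kw/n}\le1$. For $\theta\in[-1,1]^{K/2}$, let $\mu_\theta$ give the points $z_{2j-1}$ and $z_{2j}$ the masses $(1+a\theta_j)/K$ and $(1-a\theta_j)/K$. Let $\nu=u$, and let $\bar\theta$ be the average of the $|\theta_j|$. Transport within the pairs, together with (9), shows that $W_1(\mu_\theta,u)=ah\bar\theta/2$. Define
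$$\Psi(\theta)=\frac2{ah}\big[\mathcal{ED}(\mu_\theta,u)-\mathcal{ED}(u,u)\big].$$
We have $r(h)/\sqrt w=5ah/w$. Lemma A.6, and Lemma A.1(i) applied to a product coupling, give
$$(1-\eta)\bar\theta-10\eta/w\le\Psi(\theta)\le\bar\theta.$$
Let $s_i=\int|\theta|\,\mathrm d\kappa_i$. Under the prior $\kappa_i^{\otimes K/2}$, the second-moment bound of Lemma A.7 yields
$$\mathbb E_i|\Psi(\theta)-s_i|\le C(\eta+K^{-1/2})/w.\tag{14}$$

**Indistinguishability:** The sample from $\nu$ has the same law under both priors. So does the list of pairs in which the observations from $\mu_\theta$ fall. Condition on this list, and let $n_j$ be the number of observations in pair $j$.

Encode the positions of these observations within the pair by signs $\epsilon_1,\dots,\epsilon_{n_j}$. Under prior $i$, the signs in different pairs are independent. Those in pair $j$ have density $\int\prod_l(1+a\theta\epsilon_l)\,\mathrm d\kappa_i(\theta)$ with respect to uniform signs. Expand the product, and use orthogonality and the matching moments. The total variation distance between the two laws in pair $j$ satisfies
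$$\mathrm{TV}_j^2\le\sum_{l>w}\binom{n_j}l a^{2l}.$$
We have $\mathbb E\binom{n_j}l=\binom nl(2/K)^l\le(2en/(Kl))^l$ and $2ena^2/(Kw)=2e/25<1/4$. Hence $\mathbb E\,\mathrm{TV}_j\le2^{-w}$. Summing over the $K/2$ pairs shows that the two laws of the data are at total variation distance at most $1/2$.

**Conclusion:** It follows that every statistic $T'$ satisfies
$$\mathbb E_0|T'-s_0|+\mathbb E_1|T'-s_1|\ge\frac{s_1-s_0}2\ge\frac c{2w}.$$
Fix $\eta$ and $h_0$ so small that the right side of (14) is at most $c/(8w)$. Then $\sup_\theta\mathbb E|T'-\Psi(\theta)|\ge c/(8w)$. Applying this to $T'=\frac2{ah}(T-\mathcal{ED}(u,u))$ gives
$$\sup_{\mu,\nu}\mathbb E|T-\mathcal{ED}(\mu,\nu)|\gtrsim\frac{ah}w\asymp\frac{r(h)}{\sqrt w}\asymp r(h_*)\,w^{1/N-1}.$$
Since $w\asymp\log(e/h_*)$, the theorem follows. ∎

### A.4 Proofs of Corollaries 3.4 and 3.5

**Corollary 3.4:** We have $\sqrt n\,r(h_*)=h_*^{1-N/2}$. By Theorems 3.2 and 3.3, each of (i) and (ii) is equivalent to $\liminf h_*>0$. By (5), condition (iii) implies this.

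Conversely, suppose that $\liminf h_*>0$. For large $n$, (4) gives $\lambda\ge\Lambda(h_*)$. For $h\le1$ we have $G(h)\le h^{-N/2}G(1)$, and hence $\log(1+G(h))\le h^{-N/2}\log(1+G(1))$. Thus
$$\lambda\ge h_*^{1+N/2}\Lambda(1)\ge h_*^{1+N/2}\lambda_c,$$
which proves (iii). ∎

**Corollary 3.5:** The independent coupling gives $\mathcal{ED}\le U$. The matching in (6), applied to two samples of size $m$ with $h\asymp m^{-1/N}$, gives $U(\mu,\mu)\le Cm^{-1/N}$.

For the lower bound, choose $\delta=cm^{-1/N}$ so that $m$ balls of radius $\delta$ have total volume at most $1/2$. Fix $\mathbf y$ and center these balls at its points. Each $x_i$ outside the balls contributes at least $\delta/m$ to $d(\mathbf x,\mathbf y)$. Therefore
$$\int e^{-d(\mathbf x,\mathbf y)/\lambda}\,\mathrm d\mu^{\otimes m}(\mathbf x)\le\Big(\frac{1+e^{-\delta/(m\lambda)}}2\Big)^m.$$
Optimizing over constant functions in (1) gives
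$$\mathcal{ED}(\mu,\mu)\ge-m\lambda\log\frac{1+e^{-\delta/(m\lambda)}}2\ge\frac13\min\{\delta,m\lambda\}.$$
Under the hypotheses of the corollary,
$$m\lambda\ge\frac{\kappa}{\log(1+\sqrt n)}\ge\frac{\kappa}{2\log n}\ge\frac\kappa2\,m^{-1/N},$$
which completes the proof. ∎
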